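\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Integration of the Greedy AdaBoost Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the AdaBoost flow of Lykov, Muzychka and Vaninsky under the greedy control, which always uses the weak classifiers with the largest edge. We prove that the set of these classifiers changes at most $N$ times on the whole half-line $0\le t<\infty$, where $N$ does not depend on the initial measure. Neither separability nor general position is assumed. Between two switches the flow is a single entropy projection and attains the sharp lower bound for the Lyapunov function.

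For classifiers with rational values, in particular $\pm1$, it follows that the measure $w_t$ is a semialgebraic function of $w_0$ and $e^{-t}$. We obtain finiteness and semialgebraicity for LogitBoost as well, by embedding it into the AdaBoost flow. Finally we show that the number of switches can be exponential in the size of the training set.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction.}
The AdaBoost algorithm of Freund and Schapire, \cite{FS}, builds an accurate classifier from weak ones by repeatedly changing a probability measure on the training set. One step is given by an elementary formula, but the long time behavior is complicated. Rudin, Daubechies and Schapire, \cite{RDS}, found cycles on which the algorithm misses the maximal margin. Recently Wang, \cite{Wa}, gave a computer-assisted example in which it approaches no cycle at all.

In 2011 Lykov, Muzychka and Vaninsky, \cite{LMV}, embedded AdaBoost and two of its relatives into a controlled system of differential equations, the AdaBoost flow. Their central identity, \cite[Theorem 3.4]{LMV}, expresses the exponential loss through the edge $\sigma_t$ of the classifier in use:
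$$
\E(H_T,w_0)=e^{-\int_0^T\sigma_t\,dt}.
$$
While the classifier is fixed, the flow is the Toda flow in Moser's variables, \cite{Mo}, and can be integrated. Their embedding theorems, \cite[Theorems 3.5 and 3.6]{LMV}, give the sharp lower bound for the loss in this case and say when it is attained. The identity suggests the greedy control, which keeps $\sigma_t$ maximal at every moment. It is called SuperBoost in \cite[Section 3.6]{LMV}, where it is asserted without proof that the classifier changes finitely often on a finite time interval. Literally this cannot hold, since tied classifiers may have to be mixed, see Section 2.1. The question is how often the \emph{set} of best classifiers changes.

In the present paper we extend the integration of the flow from one classifier to the greedy control over any finite family. Our main result, Theorem \ref{main}, says that \emph{the total number of switches on $[0,\infty)$ is finite and bounded independently of the initial measure.} Between switches the sharp lower bound for the loss is attained. Thus the embedding of \cite{LMV} has a converse: the whole greedy flow is a discrete algorithm with a bounded number of rounds. For classifiers with values $\pm1$ the bound depends only on the number $m$ of training points, and the solution is a semialgebraic function of $w_0$ and $e^{-t}$. We give no explicit value for the bound, but we show that it is at least exponential in $m$.

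The closest earlier work concerns boosting with infinitesimal steps, \cite{RZH}. For the square loss the path is piecewise linear, see Efron, Hastie, Johnstone and Tibshirani, \cite{EHJT}. Hastie, Taylor, Tibshirani and Walther, \cite[Section 4]{HTTW}, wrote the differential equation for other losses, including the exponential and logistic ones. They expected the path to be piecewise smooth, but gave no bound on the number of pieces. Fisher--Rao gradient flows of a \emph{linear} potential follow an entropic central path, see \cite{MCM}; our potential is piecewise linear. In control theory, Sussmann, \cite{Su}, and Pang and Shen, \cite{PS}, proved finiteness of switching for certain analytic systems under regularity conditions. Those theorems concern bounded time intervals. Here time is unbounded, ties may be arbitrarily degenerate, and the measure may start near or tend to the boundary of the simplex, where the metric is singular.

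The idea of the proof is the following. We regard the margins of the training points as particles on a line. As in the Toda lattice, they move almost freely outside a bounded number of collisions. This provides a new clock in which the whole trajectory has bounded duration. During a short interval of this clock, a trajectory which runs many times through the same sets of classifiers stays close to one explicit curve. That curve cannot oscillate, so all the switches of a cycle can be moved to one point of it. At one point a cycle is impossible, by convexity.

Two sections follow. In Section 2 we construct the flow between switches and prove estimates which are uniform up to the boundary of the simplex. In Section 3 we bound the number of switches, derive the consequences, and give the exponential example.

\section{Arcs of the greedy flow.}
\subsection{Differential equations for the greedy flow.}
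Let $(x_i,y_i)$, $i=1,\dots,m$, be a training set with labels $y_i=\pm1$, and let $\mathcal H_0$ be a finite set of real valued weak classifiers. The data enter only through the polytope
$$
K=\operatorname{conv}\{(y_ih(x_i))_{i=1}^m:\ h\in\mathcal H_0\}\subset\R^m .
$$
We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the corresponding operator norm, $\one=(1,\dots,1)$, and $R=\max_{u\in K}|u|$. The product $uv$ of vectors is coordinatewise, and $u\cdot v$ is the scalar product. The letters $C,c$ denote positive constants which, unless stated otherwise, depend only on $K$.

Let $w_0$ be a probability measure with positive weights. For a combined classifier $H_t$ with $H_0=0$ put
$$
z_i(t)=y_iH_t(x_i)-\log w_0(i),\qquad E(z)=\sum_ie^{-z_i},\qquad w(z)=\frac{e^{-z}}{E(z)} .
$$
Then $w_t=w(z(t))$ is the current measure, and $E(z(t))=\E(H_t,w_0)$ is the Lyapunov function of \cite{LMV}. The AdaBoost flow is $\dot z=u(t)$ with a measurable control $u(t)\in K$. Its edge is $\sigma_t=w_t\cdot u(t)$. Differentiation gives, for any fixed vector $a$,
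\begin{equation}\label{basic}
\frac{d}{dt}\,w_t\cdot a=-\Cov_{w_t}(a,\dot z),\qquad\qquad
\frac{E(z(t))}{E(z(s))}=e^{-\int_s^t\sigma_\tau d\tau}.
\end{equation}
Let
$$
V(w)=\max_{u\in K}w\cdot u,\qquad K(z)=\{u\in K:\ w(z)\cdot u=V(w(z))\}.
$$
So $K(z)$ is the face of $K$ spanned by the best classifiers. A \emph{greedy trajectory} is a locally absolutely continuous curve such that
$$
\dot z(t)\in K(z(t))\qquad\text{for almost all }t.
$$
Adding a multiple of $\one$ to $z$ does not change $K(z)$, so we allow any initial point. A \emph{switching time} is a moment $t>0$ near which $K(z(\cdot))$ is not constant. An \emph{arc with face $F$} is a greedy trajectory on a closed interval of positive length, in the interior of which $K(z(t))=F$. At the ends of an arc $K(z(t))\supset F$, by continuity.

Uniqueness follows from the usual monotonicity argument, applied in Moser's square root variables.

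\begin{lem}\label{uniq}
Let $z$ be a greedy trajectory. Let $z'$ be a trajectory of the AdaBoost flow with $z'(0)=z(0)$, whose edge is at least $V(w(z'))-\epsilon$ almost everywhere. Then
$$
\sum_i\big(e^{-z_i(t)/2}-e^{-z'_i(t)/2}\big)^2\le\tfrac12\,\epsilon\, t\,e^{Rt}E(z(0)).
$$
In particular, a greedy trajectory is determined by its initial point.
\end{lem}

\begin{proof}
Put $r=e^{-z/2}$, $r'=e^{-z'/2}$, $u=\dot z$, $u'=\dot z'$, and let $X$ be the left hand side. Then
$$
\dot X=-\tfrac12\sum_i(u_i+u_i')(r_i-r_i')^2-\tfrac12(u-u')\cdot(e^{-z}-e^{-z'})
\le RX+\tfrac12\epsilon E(z').
$$
It remains to use $E(z'(t))\le e^{Rt}E(z(0))$ and to integrate.
\end{proof}

By \eqref{basic}, a discrete algorithm which picks a best classifier and makes steps of length at most $\Delta$ satisfies the hypothesis with $\epsilon=2R^2\Delta$. So the greedy flow is the limit of all such algorithms as $\Delta\to0$.

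Mixtures of classifiers cannot be avoided. Take three points with the uniform measure and three $\pm1$ classifiers, the $i$-th of which errs only at $x_i$. The unique greedy trajectory has velocity $\one/3$, which is not a vertex of $K$.

\subsection{Arcs as entropy projections.}
A set or a function is \emph{definable} if it can be described by a first order formula over $\R$ involving $+,\ \times,\ <,\ \exp$ and real constants. We use the following consequence of Wilkie's theorem, \cite{Wi}, and of cell decomposition, \cite[Chapters 3 and 7]{vdD}.

\medskip
\noindent{\bf (O)} \emph{Let $f_\alpha(t)$ be a real function, and $S_\alpha\subset\R$ a set, both definable jointly in $t$ and a finite dimensional parameter $\alpha$. There is a number $Q$, independent of $\alpha$, such that at most $Q$ points split the $t$-axis into open intervals on which $f_\alpha$ is $C^1$ and monotone and the indicator of $S_\alpha$ is constant.}
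\medskip

Fix a description $K=\{u:A_ju\le b_j\}$ by finitely many inequalities. Adding redundant ones, we assume that all coordinate functions occur among the $A_j$. Since $E$ is strictly convex, for $\tau>0$ and $a\in K$,
\begin{equation}\label{kkt}
z+\tau a\ \text{ is the minimum point of $E$ on }z+\tau K\iff a\in K(z+\tau a).
\end{equation}

\begin{lem}\label{exist}
Every point $z$ is the initial point of an arc.
\end{lem}

\begin{proof}
Let $\zeta(\tau)$ be the minimum point of $E$ on $z+\tau K$, and put $\varphi_j(\tau)=b_j\tau-A_j(\zeta(\tau)-z)$. By (O), on some interval $(0,\tau_0)$ the curve $\zeta$ is $C^1$, the face $F=K(\zeta(\tau))$ is constant, and each $\varphi_j$ is monotone. Since $\varphi_j\ge0$ and $\varphi_j(0+)=0$, we have $\dot\varphi_j\ge0$, that is, $\dot\zeta\in K$. If $A_j=b_j$ on $F$, then $\varphi_j\equiv0$ by \eqref{kkt}. Hence $\dot\zeta\in F$.
\end{proof}

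The next lemma contains the bound for the loss, with one classifier replaced by all of them. Its last part is a version of the entropy projection of Kivinen and Warmuth, \cite{KW}. Put
$$
Z(w,\Delta)=\min_{u\in K}\sum_iw(i)e^{-\Delta u_i},\qquad
KL(w\|w')=\sum_iw(i)\log\frac{w(i)}{w'(i)} .
$$

\begin{lem}\label{prox}
Let $s<t$.

(i) For any control, $e^{-\int_s^t\sigma_\tau d\tau}\ge Z(w_s,t-s)$.

(ii) If the trajectory on $[s,t]$ is an arc, then equality holds, and $w_t$ is the unique probability measure minimizing $KL(w\|w_s)+(t-s)V(w)$.
\end{lem}

\begin{proof}
We have $z(t)=z(s)+(t-s)a$ with $a\in K$, so (i) follows from \eqref{basic}. On an arc $a\in F\subset K(z(t))$, and \eqref{kkt} gives equality. Moreover,
$$
KL(w\|w_s)+(t-s)\,w\cdot a=KL(w\|w_t)+\int_s^t\sigma_\tau d\tau ,
$$
while $V(w)\ge w\cdot a$, with equality at $w=w_t$.
\end{proof}

We also need a smooth vector field for each face. Introduce the scalar product
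$$
\langle\xi,\zeta\rangle_z=\sum_ie^{-z_i}\xi_i\zeta_i .
$$
Let $F$ be a face which equals $K(z)$ for some $z$. Let $L$ be the linear space parallel to $F$, and $P_z$ the projection onto $L$ which is orthogonal for $\langle\ ,\ \rangle_z$. The space $L$ is orthogonal to a positive vector, so each of its nonzero elements has a negative coordinate. Therefore $E$ has a unique minimum point $\pi_F(z)$ on every plane $z+L$. It is characterized by $P_{\pi_F(z)}\one=0$, and it is analytic in $z$ by the implicit function theorem. Write $P=P_{\pi_F(z)}$ and define
$$
U_F(z)=(I-P)a,\qquad a\in F.
$$
This vector does not depend on $a$, and it does not change if an element of $L$ is added to $z$. Differentiating the relations $\langle\one,\ell\rangle_{\pi_F(z)}=\langle U_F(z),\ell\rangle_{\pi_F(z)}=0$, $\ell\in L$, we find
\begin{equation}\label{deriv}
D\pi_F(z)=I-P,\qquad\qquad DU_F(z)\xi=P\big(U_F(z)\,(I-P)\xi\big).
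\end{equation}
Consequently the integral curve of $U_F$ through any point $z$ is
\begin{equation}\label{curve}
t\mapsto z+\pi_F(z+ta)-\pi_F(z).
\end{equation}
It is definable jointly in $z$ and $t$. On an arc with face $F$ we have $\pi_F(z(t))=z(t)$ and $z(t)-z(s)-(t-s)a\in L$. Hence, including the end points,
\begin{equation}\label{arc}
z(t)=\pi_F\big(z(s)+(t-s)a\big),\qquad\qquad\dot z(t)=U_F(z(t))\in F .
\end{equation}

\subsection{Estimates up to the boundary of the simplex.}
The weights $e^{-z_i}$ may have very different sizes. To get constants independent of them we use Rockafellar's conformal decompositions, \cite{Ro}.

A vector $g$ \emph{conforms} to $\xi$ if for each $j$ either $A_jg=0$ or $(A_jg)(A_j\xi)>0$. The vectors conforming to $\xi$ form a polyhedral cone containing $\xi$, and there are finitely many such cones. Choose finitely many generators for each cone, with $|g|=1$, and let $\mathcal G$ be the set of all of them. Every $\xi$ has a \emph{decomposition} $\xi=\sum\lambda_gg$, in which $\lambda_g>0$ and the vectors $g\in\mathcal G$ which occur conform to $\xi$. Put
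$$
W_z(g)=\max\{e^{-z_i}:g_i\ne0\}.
$$
Decompositions have three properties.
\begin{itemize}
\item[(a)] The vectors $g$ lie in one closed orthant, and $\lambda_g|g_i|\le|\xi_i|$.
\item[(b)] If a face of $K$ contains $u$ and $u+\xi$, then it contains $u$ plus any partial sum. If $\xi$ is parallel to a face, then so is each $g$.
\item[(c)] If $\beta\ge0$ and $\langle\xi,g\rangle_z\le\beta W_z(g)$ for each $g$, then $|\xi|\le C\beta$.
\end{itemize}
The first two hold because the value of $A_j$ on a partial sum lies between $0$ and $A_j\xi$. For the third, note that $\langle\xi,g\rangle_z\ge\lambda_g\langle g,g\rangle_z\ge c\lambda_gW_z(g)$, since $\mathcal G$ is finite.

We measure the interaction of particles with positions $z$ and velocities $v$ by
$$
\theta(z,v)=\max_{i,j}\,e^{-|z_i-z_j|}\,|v_i-v_j| .
$$
It is subadditive in $v$, it is at most $2|v|$, and $\theta(z',v)\le e^{2|z'-z|}\theta(z,v)$. If $g\in\mathcal G$ and $e^{-z_k}=W_z(g)$, then for any $\zeta$
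\begin{equation}\label{heavy}
|\langle(v-v_k\one)\zeta,g\rangle_z|\le m\,\theta(z,v)\,|\zeta|\,W_z(g).
\end{equation}

The first bound in (i) below is the known bound for scaled projections, see \cite{St}. Part (iv) is a sensitivity theorem of Cook, Gerards, Schrijver and Tardos, \cite{CGST}. We include their short proofs.

\begin{lem}\label{est}
The following holds uniformly in $z\in\R^m$.

(i) $\|P_z\|\le C$. If $P_z\zeta=0$, then $|P_z(v\zeta)|\le C\theta(z,v)|\zeta|$ for every $v$.

(ii) $|U_F(z)|+\|DU_F(z)\|\le C$. If $v\in F$, then
$$
|U_F(z)-v|+\|DU_F(z)\|\le C\theta(\pi_F(z),v).
$$

(iii) Let an arc start at $z$ with velocity $u^+$, and let $a\in K(z)$. Then each $g$ in a decomposition of $a-u^+$ satisfies
\begin{equation}\label{sw}
\langle\one,g\rangle_z=0,\qquad\qquad\langle u^+,g\rangle_z\ge0 .
\end{equation}
Moreover, $|a-u^+|\le C\theta(z,a)$.

(iv) Let $K'=\{u\in K:u_i=\rho_i,\ i\in I\}$ be nonempty and $u\in K(z)$. There is a maximum point $u'$ of the function $a\mapsto w(z)\cdot a$ on $K'$ with $|u'-u|\le C\max_{i\in I}|u_i-\rho_i|$.
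\end{lem}

\begin{proof}
(i) Decompose $P_z\zeta$. Each $g$ lies in $L$, so $\langle P_z\zeta,g\rangle_z=\langle\zeta,g\rangle_z\le m|\zeta|W_z(g)$, and (c) applies. If $P_z\zeta=0$, decompose $P_z(v\zeta)$ instead. Now $\langle P_z(v\zeta),g\rangle_z=\langle(v-v_k\one)\zeta,g\rangle_z$, and we use \eqref{heavy} and (c).

(ii) By (i) and \eqref{deriv}, $|U_F|\le C$ and $\|DU_F(z)\|\le C\theta(\pi_F(z),U_F(z))\le C$. If $v\in F$, then $U_F(z)-v=-P(v\one)$ and $P\one=0$. So (i) gives $|U_F(z)-v|\le C\theta(\pi_F(z),v)$. By subadditivity, $\theta(\pi_F(z),U_F(z))\le C\theta(\pi_F(z),v)$.

(iii) Along the arc the function $\langle\one,a-u^+\rangle_{z(t)}$ is nonpositive, and it vanishes at the initial moment. Its derivative at that moment is $-\langle u^+,a-u^+\rangle_z$. Hence $\langle u^+,a-u^+\rangle_z\ge0$ for all $a\in K(z)$. By (b) we can replace $a$ by $u^++\lambda_gg$, which gives \eqref{sw}. It follows that $\langle a-u^+,g\rangle_z\le\langle a-a_k\one,g\rangle_z$, and we use \eqref{heavy} and (c).

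(iv) Take any maximum point $u''$ on $K'$ and decompose $u''-u$. Let $\xi''$ be the sum of the terms which vanish on $I$, and $\xi'$ the sum of the others. By (a), $|\xi'|\le C\max_I|u_i-\rho_i|$. By (b), $u'=u+\xi'\in K'$ and $u+\xi''\in K$. The latter gives $w(z)\cdot\xi''\le0$, so $u'=u''-\xi''$ is also a maximum point.
\end{proof}

\section{The greedy flow on the infinite time interval.}
\subsection{Free motion and collisions.}
We first show that a greedy trajectory stays at a bounded distance from a broken line with a bounded number of links. We follow \L ojasiewicz's method for the length of gradient curves, \cite{Lo}, one coordinate at a time.

\begin{lem}\label{loj}
There is a finite set $\mathcal R\subset\R$ such that $\dist(V(w),\mathcal R)\le C\Var_w(u)$ for every probability measure $w$ and every $u\in K$ with $w\cdot u=V(w)$.
\end{lem}

\begin{proof}
Such pairs $(w,u)$ form a compact set. Fix one pair $(w^*,u^*)$, put $\rho=V(w^*)$, and let $(w,u)$ be a nearby pair. Every face containing $u$ contains $u^*$. Therefore
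$$
V(w)-\rho=\sum_iw(i)(u_i^*-\rho).
$$
If $u_i^*\ne\rho$, then $(u_i-V(w))^2$ is bounded away from zero near $(w^*,u^*)$. So in a neighborhood of this pair $|V(w)-\rho|$ is at most a constant times $\sum_iw(i)(u_i-V(w))^2=\Var_w(u)$. Take a finite subcover.
\end{proof}

For a function $f$ on an interval $J$, bounded or not, put
$$
\|f\|_J=\sum_{n\in\mathbb Z}\Big(\int_{J\cap[n,n+1]}|f|^2dt\Big)^{1/2}\ \ge\ \int_J|f|\,dt .
$$
For the sake of induction the next lemma allows an error in the equation.

\begin{lem}\label{free}
There is a finite set $\mathcal V\subset K$ with the following property. Let $z$ be locally absolutely continuous on $J$ and $\|\dist(\dot z,K(z))\|_J\le B$. Then $J$ splits into at most $C$ intervals $J'$, on each of which $\|\dot z-v\|_{J'}\le C$ for some $v\in\mathcal V$. Here $C$ depends only on $K$ and $B$.
\end{lem}

\begin{proof}
We use induction on $m$, for all polytopes $K$. For $m=1$ take $\mathcal V=\{\max K\}$. Let $m>1$, and let constants depend on $B$ too. Write $\dot z=u+f$, where $u(t)$ is the Euclidean projection of $\dot z(t)$ onto $K(z(t))$. Then $\|f\|_J\le C$. Put $\phi(t)=V(w_t)$ and $\nu(t)=(\Var_{w_t}u(t))^{1/2}$. The function $\tau\mapsto\phi(\tau)-w_\tau\cdot u(t)$ has a minimum at $\tau=t$. So almost everywhere
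\begin{equation}\label{diss}
\dot\phi=-\nu^2-\Cov_{w_t}(u,f).
\end{equation}
In particular $\dot\phi\le-\frac12\nu^2+\frac12|f|^2$ and $|\dot\phi|\le2\nu^2+|f|^2$.

The function $\chi(x)=\int_0^x\dist(y,\mathcal R)^{-1/2}dy$ is increasing and H\"older with exponent $1/2$. Let $\nu_n,f_n$ be the $L^2$ norms of $\nu,|f|$ on an interval $[n,n+1]\subset J$. Suppose that $f_n\le\nu_n/2$. Then $\phi(n)-\phi(n+1)\ge\frac38\nu_n^2$. At some moment $\nu\le\nu_n$, so Lemma \ref{loj} and the bound for $|\dot\phi|$ give $\dist(\phi,\mathcal R)\le C\nu_n^2$ on all of $[n,n+1]$. Thus $\chi(\phi)$ decreases by at least $c\nu_n$. If instead $f_n>\nu_n/2$, we note that $\phi$ increases by at most $f_n^2/2$, and $\chi(\phi)$ by at most $Cf_n$. In both cases
$$
\chi(\phi(n+1))-\chi(\phi(n))\le-c\nu_n+Cf_n .
$$
The functions $\chi(\phi)$ and $\nu$ are bounded, and $J$ has at most two incomplete unit intervals. Summation gives $\|\nu\|_J\le C$.

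Since $\sum_i|\dot w_t(i)|\le\nu+|f|$, the curve $w_t$ has length at most $C$. We can therefore split $J$ into at most $C$ intervals, on each of which one weight $w_t(i)$ stays above $1/(2m)$ and $\phi$ oscillates by less than a quarter of the least gap in $\mathcal R$. Consider one of them, and let $\rho\in\mathcal R$ be nearest to one of the values of $\phi$ on it. Then $|\phi-\rho|\le5\dist(\phi,\mathcal R)\le C\nu^2$ throughout, and
$$
|u_i-\rho|\le|u_i-\phi|+|\phi-\rho|\le C\nu .
$$

Let $K'=\{a\in K:a_i=\rho\}$. If $K'$ is empty, then $|u_i-\rho|\ge c$. The interval then has length at most $C$, and a fixed vertex of $K$ serves as $v$. Otherwise delete the $i$-th coordinate of $z$ and of $K'$. By Lemma \ref{est}(iv), the resulting curve and polytope in $\R^{m-1}$ satisfy the hypothesis with a new constant $B$. Apply the inductive assumption and restore the coordinate $v_i=\rho$. Only finitely many slices $K'$ occur, so $\mathcal V$ is finite.
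\end{proof}

Call a greedy trajectory on $[0,T]$ a \emph{chain} if it consists of finitely many arcs. We want to bound their number. We say that a closed interval $J\subset[0,T]$ is \emph{$\kappa$-short} if there are a vector $v$ and a function
\begin{equation}\label{eta}
\eta(t)=b\qquad\text{or}\qquad\eta(t)=b\,\big(e^{-t}+\theta(p+tv,v)\big),\qquad b>0,\ p\in\R^m,
\end{equation}
such that $\int_J\eta\,dt\le\kappa$ and
\begin{equation}\label{short}
\theta(z,v)\le\eta(t),\qquad|U_F(z)-v|\le\eta(t),\qquad\|DU_F(z)\|\le\eta(t)
\end{equation}
whenever $t\in J$, $|z-z(t)|\le1$, and $F$ is the face of some arc of the chain within $J$. The integral of $\eta$ is the clock mentioned in the introduction.

\begin{lem}\label{clock}
For each $\kappa>0$, the time interval of any chain splits into at most $C(K,\kappa)$ intervals which are $\kappa$-short.
\end{lem}

\begin{proof}
It is enough to obtain \eqref{short} with $\int_J\eta\le C$, since we can then subdivide. On an interval of length at most $C$ we take $v=0$ and a constant $\eta$, by Lemma \ref{est}(ii). So a bounded number of such intervals may be discarded.

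By Lemma \ref{free} we may work on an interval where $\int|\dot z-v|\,dt\le C$ with $v\in\mathcal V$. There $|z(t)-p-tv|\le C$ for some $p$. Put $\vartheta(t)=\theta(p+tv,v)$, so that $\theta(z(t),v)\le C\vartheta(t)$. The function $\vartheta$ is the maximum of at most $m^2$ functions of the form $\beta e^{-\beta|t-t_0|}$, $\beta\ge0$. Hence $\int_\R\vartheta\le2m^2$, and the set $\{\vartheta>\epsilon\}$ consists of at most $m^2$ intervals of total length at most $2m^2/\epsilon$.

Let $c_0>0$ be less than every nonzero distance between a point of $\mathcal V$ and a face of $K$. By Lemma \ref{est}(iii) we can fix $\epsilon=\epsilon(K)$ so that
$$
v\in K(z(t)),\quad\vartheta(t)\le\epsilon\qquad\Longrightarrow\qquad|\dot z(t+0)-v|<c_0 .
$$
Discard the set $\{\vartheta>\epsilon\}$ and consider a remaining interval. If $v\in K(z(t))$, then $v$ belongs to the face of the arc which starts at $t$. So $v\in K(z(\cdot))$ up to and including the end of this arc, and the argument can be repeated. Before the first such moment $|\dot z-v|\ge c_0$, so this initial part has length at most $C$ and we discard it. Now $v$ belongs to the faces of all arcs.

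Subdivide once more into intervals $J$ with $\int_J\vartheta\le\epsilon'$. Let $F$ be the face of an arc in $J$, and put $\ell(t)=\pi_F(p+tv)-(p+tv)$. By \eqref{deriv} and Lemma \ref{est}(ii),
$$
|\dot\ell|=|U_F(p+tv)-v|\le Ce^{2|\ell|}\vartheta .
$$
The map $\pi_F$ is uniformly Lipschitz and fixes the points of that arc, so $|\ell|\le C$ at some moment of $J$. If $\epsilon'=\epsilon'(K)$ is small, then $|\ell|\le C+1$ on all of $J$. Thus both $z$ and $\pi_F(z)$ are at a bounded distance from $p+tv$ when $t\in J$ and $|z-z(t)|\le1$. Lemma \ref{est}(ii) now gives \eqref{short}, with the second function in \eqref{eta} and $b=C$.
\end{proof}

\subsection{Cycles of switches.}
The relations \eqref{sw} restrict the jump of the velocity at a switch. We need a form of them which survives perturbations. An ordered pair of vectors $(u,u')$ is an \emph{$\epsilon$-switch at $(z,v)$} if there are vectors $g\in\mathcal G$ in one closed orthant, possibly none, and numbers $\lambda_g>0$ such that
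\begin{equation}\label{esw}
\Big|u-u'-\sum\lambda_gg\Big|\le\epsilon,\qquad\qquad
\langle u'-v_k\one,g\rangle_z\ge-\epsilon\,e^{-z_k}.
\end{equation}
The second inequality is required for each of these $g$ and each $k$ with $e^{-z_k}\ge W_z(g)$.

\begin{lem}\label{cycle}
There is $C_*=C_*(K)\ge1$ with the following property. Let vectors $u^F$ be indexed by a set of faces of $K$, and let a strongly connected directed graph on this set be given. Suppose that for each edge $F\to F'$ the pair $(u^F,u^{F'})$ is an $\epsilon$-switch at one and the same $(z,v)$. Then $|u^F-u^{F'}|\le C_*\epsilon$ for all $F,F'$.
\end{lem}

\begin{proof}
Every edge lies on a cycle of bounded length, and any two vertices are joined by a path of bounded length. So it suffices to prove $\delta\le C\epsilon$ for a cycle $u^1,\dots,u^n,u^{n+1}=u^1$ of $\epsilon$-switches, where $n$ is fixed and $\delta=\max_j|u^j-u^{j+1}|$.

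Suppose that $\delta>0$ and $\epsilon/\delta\to0$ along a sequence of cycles, with arbitrary $z$ and $v$. Pass to a subsequence on which the order of the coordinates of $z$ and the vectors $g$ used for each edge do not change. For one edge these vectors lie in one orthant, so $\lambda_g^j\le\delta+\epsilon$. We may therefore assume that
$$
\frac{u^j-u^1}{\delta}\to\xi^j,\qquad\frac{\lambda^j_g}{\delta}\to\mu_g^j,\qquad
\xi^j-\xi^{j+1}=\sum_g\mu_g^jg .
$$
Let $I$ be the union of the supports of the vectors $\xi^j-\xi^{j+1}$. It is not empty. There is no cancellation within an orthant, so $I$ contains the support of each $g$ with $\mu_g^j>0$. Choose $k\in I$ with the least $z_k$. We may assume that $e^{z_k-z_i}\to\omega_i\in[0,1]$ for $i\in I$. Clearly $\omega_k=1$.

If $\mu^j_g>0$, the second inequality in \eqref{esw} holds with this $k$. Multiply it by $\mu_g^je^{z_k}/\delta$ and sum over $j$ and $g$:
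$$
\frac{e^{z_k}}{\delta}\sum_j\langle u^{j+1}-v_k\one,\ \xi^j-\xi^{j+1}\rangle_z\ge-C\,\frac\epsilon\delta .
$$
Since $\sum_j(\xi^j-\xi^{j+1})=0$, we can replace $v_k\one$ by $u^1$. In the limit
$$
0\le\sum_j\sum_{i\in I}\omega_i\,\xi_i^{j+1}(\xi_i^j-\xi_i^{j+1})
=-\frac12\sum_j\sum_{i\in I}\omega_i(\xi_i^j-\xi_i^{j+1})^2 .
$$
The terms with $i=k$ make the right hand side negative, a contradiction.
\end{proof}

\begin{lem}\label{move}
Let $J$ be $\kappa$-short, and let a chain pass from an arc with face $F$ to an arc with face $F'$ at an interior moment $t$ of $J$. If $d=|\bar z-z(t)|\le1$, then $(U_F(\bar z),U_{F'}(\bar z))$ is a $9m\eta(t)d$-switch at $(\bar z,v)$.
\end{lem}

\begin{proof}
By \eqref{arc}, the velocities before and after $t$ are $u^-=U_F(z(t))$ and $u^+=U_{F'}(z(t))$. Both lie in $K(z(t))$. Take a decomposition of $u^--u^+$. By \eqref{short}, the first inequality in \eqref{esw} holds at $\bar z$ with $2\eta(t)d$.

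Let $g$ occur in the decomposition and $e^{-\bar z_k}\ge W_{\bar z}(g)$. Put $\psi(z)=\langle U_{F'}(z)-v_k\one,g\rangle_z$. Then $\psi(z(t))\ge0$ by \eqref{sw}. On the segment from $z(t)$ to $\bar z$ we have $e^{-z_i}\le3e^{-\bar z_i}$, so by \eqref{short}
$$
\|D\psi\|\le3\sum_{i:\,g_i\ne0}e^{-\bar z_i}\big(2\eta(t)+|v_i-v_k|\big)
\le3m\,e^{-\bar z_k}\big(2\eta(t)+\theta(\bar z,v)\big).
$$
Hence $\psi(\bar z)\ge-9m\eta(t)d\,e^{-\bar z_k}$.
\end{proof}

The following lemma is the main step.

\begin{lem}\label{count}
Let $\kappa=1/(72mC_*)$. A $\kappa$-short interval contains at most $C$ switching times of the chain.
\end{lem}

\begin{proof}
Cut the interval into arcs at the switching times. We prove by induction on $s$ that a string of consecutive arcs with at most $s$ different faces has fewer than $N_s$ arcs, where $N_s$ depends only on $K$ and $s$. This is enough, since $K$ has finitely many faces. Take $N_0=1$.

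Consider a string whose set of faces $\mathcal S$ has $s$ elements. Any $N_{s-1}$ consecutive arcs in it show all faces of $\mathcal S$. Divide the string into \emph{tours} of $2N_{s-1}$ consecutive arcs and a remainder shorter than a tour. Each tour has a switching time in its interior. The transitions $F\to F'$ inside a tour form a strongly connected graph on $\mathcal S$, because each half of the tour shows all faces. We have to bound the number of tours.

\emph{Step 1. A comparison curve.} Put
$$
\delta(z)=\max_{F,F'\in\mathcal S}|U_F(z)-U_{F'}(z)|,\qquad D(t)=\frac{\delta(z(t))}{\eta(t)}\le2 .
$$
Fix $F_0\in\mathcal S$ and a moment $\tau$ of the string, to be chosen later. Let $\bar z(t)$ be the integral curve of $U_{F_0}$ with $\bar z(\tau)=z(\tau)$. Put
$$
d(t)=|z(t)-\bar z(t)|,\qquad\bar D(t)=\frac{\delta(\bar z(t))}{\eta(t)},
$$
and let $D^*(t)$ and $d^*(t)$ be the maxima of $D$ and $d$ between $\tau$ and $t$. As long as $d\le1$, formulas \eqref{arc} and \eqref{short} give $|\dot z-\dot{\bar z}|\le\eta\,(D+d)$. Hence $d^*\le\kappa(D^*+d^*)$, and $d\le2\kappa D^*\le4\kappa<1$. So this estimate holds on the whole string, on both sides of $\tau$. The function $\delta$ is $2\eta(t)$-Lipschitz in the unit ball around $z(t)$. Therefore
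\begin{equation}\label{comp}
d\le2\kappa D^*,\qquad\qquad|\bar D-D|\le2d\le\tfrac12D^* .
\end{equation}

The curves \eqref{curve} and the functions \eqref{eta} form definable families. By (O) there is $Q=Q(K)$ such that at most $Q$ \emph{exceptional} moments split the time axis into open intervals on which
\begin{itemize}
\item the function $\bar D$ is monotone;
\item the face $K(\bar z(t))$ is constant;
\item for each pair $F,F'\in\mathcal S$, the statement
\begin{equation}\label{stat}
\big(U_F(\bar z(t)),U_{F'}(\bar z(t))\big)\ \text{ is a }\ \frac{\delta(\bar z(t))}{2C_*}\text{-switch at }(\bar z(t),v)
\end{equation}
is either always true or always false.
\end{itemize}
The number $Q$ does not depend on $\tau$, $z(\tau)$, or the parameters $b,p,v$.

\emph{Step 2. The choice of $\tau$.} Let $n=3(Q+1)$ and suppose that there are $4^n$ consecutive tours. Mark a maximum point of the continuous function $D$ on their union. Delete a tour containing this point, and keep the side which has more tours. Repeat with the tours which were kept. After $2n$ steps at least one tour is left, and we take $\tau$ in its interior.

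Call $t$ a \emph{record} if $D(t)=D^*(t)$. Each marked point maximizes $D$ on an interval containing $\tau$, so it is a record. At least $n$ deleted tours lie on one side of $\tau$. Take $n$ of them in their order and group them into $Q+1$ consecutive triples. For each triple consider the open interval between its first and third marked points. These intervals are disjoint, so one of them, $J_0$, has no exceptional moments. The ends of $J_0$ are records, and $J_0$ contains the interior of a tour.

Let $t\in J_0$, and let $t''$ be the end of $J_0$ farther from $\tau$. Since the nearer end is a record, there is a record $t'$ between that end and $t$ with $D(t')=D^*(t)$. At a record, $\bar D\ge D^*/2$ by \eqref{comp}. The moment $t$ lies between $t'$ and $t''$, so monotonicity and continuity give
$$
\bar D(t)\ge\min\big(\bar D(t'),\bar D(t'')\big)\ge\tfrac12D^*(t).
$$
Using \eqref{comp} again, we get
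\begin{equation}\label{key}
\eta(t)\,d(t)\le4\kappa\,\delta(\bar z(t)),\qquad t\in J_0 .
\end{equation}

\emph{Step 3. All switches at one point.} Let $F\to F'$ be a transition inside the tour contained in $J_0$. We have $9m\cdot4\kappa=1/(2C_*)$. So by Lemma \ref{move} and \eqref{key}, the statement \eqref{stat} is true at the moment of this transition. Hence it is true for all $t\in J_0$. These transitions form a strongly connected graph on $\mathcal S$, and Lemma \ref{cycle} gives
$$
\delta(\bar z(t))\le\tfrac12\,\delta(\bar z(t)),\qquad t\in J_0 .
$$
Thus $\delta(\bar z(t))=0$, and by \eqref{key} $z(t)=\bar z(t)$ on $J_0$. Then $K(z(t))$ is constant on $J_0$, although $J_0$ contains a switching time. Consequently there are fewer than $4^n$ tours, and we can take $N_s=2\cdot4^nN_{s-1}$.
\end{proof}

\subsection{Integration of the greedy flow.}
We come to the main result.

\begin{thm}\label{main}
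For any training set and any finite set $\mathcal H_0$ of real valued weak classifiers there is a number $N=N(K)$ such that the following holds for every initial measure $w_0$ with positive weights.

(i) There is a unique greedy trajectory on $[0,\infty)$. It has at most $N$ switching times $t_1<\dots<t_n$, and it is analytic between them and after the last one.

(ii) Put $t_0=0$ and $t_{n+1}=\infty$. For finite $t$ with $t_k\le t\le t_{k+1}$,
$$
w_t=\arg\min_w\big[KL(w\|w_{t_k})+(t-t_k)V(w)\big],
$$
$$
\E(H_t,w_0)=e^{-\int_0^t\sigma_sds}=Z(w_{t_k},t-t_k)\prod_{j<k}Z(w_{t_j},t_{j+1}-t_j).
$$
No control started from $z(t_k)$ at time $t_k$ has a smaller loss at time $t$.

(iii) On the last arc $z(t)=p+tv+O(e^{-\alpha t})$ for some $p\in\R^m$, $\alpha>0$, and $v$ in the finite set $\mathcal V$.

(iv) Suppose that $\mathcal H_0=-\mathcal H_0$ and that $\E(\cdot,w_0)$ attains its minimum on the span of $\mathcal H_0$. Then the flow reaches this minimum in finite time. The loss at time $t$ is minimal if and only if $\sigma_t=0$.
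\end{thm}

\begin{proof}
(i) By Lemmas \ref{clock} and \ref{count}, every chain has at most $N(K)$ switching times. Start an arc at $z(0)$, by Lemma \ref{exist}, and continue it as long as possible. If it ends at a finite time, the end point exists since $|\dot z|\le R$. Start a new arc there, and so on. By maximality each junction is a switching time. So after at most $N$ junctions we obtain an infinite arc. Uniqueness is Lemma \ref{uniq}, and analyticity follows from \eqref{arc}.

(ii) Apply Lemma \ref{prox} to each arc.

(iii) By Lemma \ref{free}, $\int^\infty|\dot z-v|\,dt<\infty$ for some $v\in\mathcal V$. So $z(t)-tv$ has a limit $p$, and $v$ belongs to the face of the last arc. On this arc Lemma \ref{est}(iii) gives
\begin{equation}\label{last}
|\dot z-v|\le C\theta(z(t),v).
\end{equation}
The right hand side decays exponentially, since $|z_i-z_j|$ grows linearly when $v_i\ne v_j$.

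(iv) Here $K=-K$, so $\sigma_t=V(w_t)\ge0$. Equality means that $w_t$ is orthogonal to $K$, that is, $z(t)$ minimizes $E$ on $z(0)+\operatorname{span}K$. Since $E(z(t))$ does not increase, all $v_i\ge0$. At the minimum point the measure has positive weights and is orthogonal to $v\in K$. Hence $v=0$. By \eqref{last}, on the last arc $\dot z=0$ and $\sigma_t=0$.
\end{proof}

The extremal values in the embedding theorems of \cite{LMV} are special cases of (iv). Let $\mathcal H_0=\{h,-h\}$ with $h=\pm1$, and let $W^+>W^->0$ be the measures of the correctly and incorrectly classified points. Then there is one switch, at time $\frac12\log(W^+/W^-)$, and the final loss is $2\sqrt{W^+W^-}$. If $\mathcal H_0$ consists of the indicators of the cells of a partition and their negatives, and each cell carries both labels, then the final loss is the value $\sum_j2\sqrt{W^{+,j}W^{-,j}}$ of confidence rated prediction. Here $W^{\pm,j}$ is the measure of the points with label $\pm1$ in the $j$-th cell.

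For classifiers with values in $\{-1,0,1\}$ there are finitely many polytopes $K\subset\R^m$. So in this case $N$ can be chosen to depend on $m$ alone.

\subsection{The greedy flow as an algebraic system.}
For one $\pm1$ classifier, the measure $w_t$ is a rational function of $w_0$ and $e^{-t}$. The next theorem is the counterpart for the greedy flow. It needs a bound which is independent of both the time horizon and $w_0$.

\begin{thm}\label{alg}
Let all values $h(x_i)$, $h\in\mathcal H_0$, be rational.

(i) The map $(w_0,e^{-t})\mapsto(w_t,\E(H_t,w_0))$, defined for all positive $w_0$ and all $t\ge0$, is semialgebraic over $\mathbb Q$. That is, its graph is a finite Boolean combination of sets given by polynomial inequalities with rational coefficients.

(ii) If the weights $w_0(i)$ are algebraic numbers, then so are $e^{t_1},\dots,e^{t_n}$ and the weights of $\lim_{t\to\infty}w_t$.
\end{thm}

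\begin{proof}
(i) Use the variables $X_i=e^{-z_i}$, $X_i'=e^{-z_i'}$ and $q=e^{-t}$. The relation $z'=\pi_F(z+ta)$ consists of two conditions. The first, $X'\cdot\ell=0$ for $\ell\in L$, is a linear system with rational coefficients. The second, $z'-z\in ta+L$, is a finite system of equations $\sum_in_i(z_i'-z_i)=n_0t$ with integer coefficients, that is,
$$
\prod_i(X_i'/X_i)^{n_i}=q^{n_0}.
$$
At such a point $U_F(z')$ is a rational function of $X'$ with rational coefficients. The curve $\tau\mapsto\pi_F(z+\tau a)$, $0\le\tau\le t$, is an arc with face $F$ starting at $z$ if and only if $\pi_F(z)=z$ and all intermediate points $z'$ satisfy $K(z')=F$ and $U_F(z')\in F$. So the relation ``an arc of duration $t$ joins $z$ to $z'$'' is given by a first order formula in $X,X',q$ involving only polynomials over $\mathbb Q$.

By Theorem \ref{main}, the graph of the flow is a finite union of compositions of at most $N+1$ such relations. Under composition the variables $q$ are multiplied. The Tarski--Seidenberg theorem eliminates the quantifiers.

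(ii) The limit exists by Theorem \ref{main}(iii). By (i), the listed numbers form a finite set which is semialgebraic over the field of real algebraic numbers. Such a set consists of algebraic numbers.
\end{proof}

\subsection{Embedding of LogitBoost into the AdaBoost flow.}
In \cite[Section 3.6]{LMV} LogitBoost is obtained by changing the metric. In our variables it is the flow $\dot z=u\in K$ with the weights $\tilde w(i)=1/(1+e^{z_i})$. Its trajectory is greedy if $\dot z$ belongs almost everywhere to the face of $K$ on which $\tilde w\cdot u$ is maximal. It turns out that this is a greedy AdaBoost flow on $2m$ points.

\begin{thm}
From every initial point there is a unique greedy LogitBoost trajectory on $[0,\infty)$. The number of its switching times is bounded by a constant depending only on $K$. If the values $h(x_i)$ are rational, then $\tilde w_t$ is a semialgebraic function of $\tilde w_0$ and $e^{-t}$.
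\end{thm}

\begin{proof}
A differential inclusion with a bounded upper semicontinuous right hand side, whose values are nonempty, compact and convex, has a solution on $[0,\infty)$, see \cite[\S7]{Fi}. This gives existence. For any solution put
$$
S_i=\log(1+e^{-z_i})-\frac1m\sum_j\log(1+e^{-z_j}),\qquad\hat z=(z+S,\,S)\in\R^{2m},
$$
$$
\hat K=\Big\{(u+s,\,s):\ u\in K,\ \sum_is_i=0,\ |s|\le2R\Big\}.
$$
Then $w(\hat z)=\frac1m(\tilde w,\one-\tilde w)$, and $w(\hat z)\cdot(u+s,s)=\frac1m\tilde w\cdot u$ on $\hat K$. So $\hat K(\hat z)$ consists of the points of $\hat K$ for which $u$ maximizes $\tilde w\cdot u$. Also $\sum_i\dot S_i=0$ and $|\dot S|\le2R$. Hence $\hat z$ is a greedy AdaBoost trajectory for the polytope $\hat K$, with the same switching times. Apply Theorems \ref{main} and \ref{alg}.
\end{proof}

\subsection{Exponentially many switches.}
The number $N$ cannot be polynomial in the size of the data. The example uses the approximation of a parabola by iterates of the tent map, as in \cite{Ya}.

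\begin{thm}
For every $k\ge2$ there are a training set of $O(k)$ points, a set of $O(k)$ classifiers with values $\pm1$, and an initial measure for which the greedy trajectory has arcs with at least $2^{k-1}-1$ different faces.
\end{thm}

\begin{proof}
\emph{Step 1. A polygon.} Let $\Lambda(x)=\min(2x,2-2x)$. On the polytope
$$
\Omega=\{(\xi_0,\dots,\xi_k)\in[0,1]^{k+1}:\ \xi_j\le\Lambda(\xi_{j-1}),\ j=1,\dots,k\}
$$
put $X=\xi_0$ and $Y=\sum_{j\ge1}4^{-j}\xi_j$. Let $f_k(X)$ be the largest $Y$ for a given $X$. Then $f_0=0$ and
$$
f_k(X)=\tfrac14\max_{0\le\xi\le\Lambda(X)}\big(\xi+f_{k-1}(\xi)\big).
$$
By induction $f_k$ is the linear interpolation of $X(1-X)$ at the nodes $j2^{-k}$. Indeed, the slopes of $f_{k-1}$ exceed $-1$, so the maximum is attained at $\xi=\Lambda(X)$, and $\frac14\Lambda(2-\Lambda)=X(1-X)$. Thus for $0<j<2^{k-1}$ there is an open interval $I_j\subset(2^{-k},1)$ such that for $\beta\in I_j$ the function $Y-\beta X$ is maximal only at $X=j2^{-k}$, $Y=f_k(X)$.

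\emph{Step 2. Classifiers.} Add $O(k)$ variables with values in $[0,1]$. These are the sums $Y_{j-1}=\xi_j/4+Y_j/4$, where $Y_k=0$ and $Y_0=Y$; the halves and quarters of $\xi_j$ and $Y_j$; and slacks for the inequalities $\xi_j/2\le\xi_{j-1}$ and $\xi_j/2\le1-\xi_{j-1}$. A half of $\xi$ is encoded by two variables with $a=a'$, $a+a'=\xi$. Add also the complement $1-a$ of every variable $a$, and one variable which stands for the constant $1$. The sum $\Sigma$ of all variables is constant. After division by $\Sigma$, the polytope $\Omega$ takes the form
$$
\Big\{\lambda\in\R^n:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ B\lambda=0\Big\},
$$
where $B$ has $O(k)$ rows and columns and entries $0,\pm1$. The functions $-X/\Sigma$ and $(1+Y)/\Sigma$ are linear forms in $\lambda$ with coefficients $0,\pm1$. Append them to $B$ as two \emph{light} rows.

Write the $j$-th column as $(a_j^++a_j^-)/2$, where $a_j^\pm$ have entries $\pm1$. Replace it by the two columns $(a_j^+,M_j)$ and $(a_j^-,-M_j)$, where $M_j$ are the columns of the nonsingular $n\times n$ matrix with $-1$ on the diagonal and $1$ elsewhere. The new rows vanish on a combination of columns exactly when each two twin columns have equal coefficients. Call all rows except the two light ones \emph{heavy}, and add the negative of each heavy row as another heavy row. Rows are training points with label $1$, and columns are classifiers. The slice $K'$ of $K$ on which all heavy coordinates vanish is the polygon with light coordinates
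$$
(u_1,u_2)=(-X,\,1+Y)/\Sigma,\qquad\xi\in\Omega .
$$
If $\beta=w(1)/w(2)\in I_j$, then $w\cdot u$ has a unique maximum point $v^j$ on $K'$. The points $v^j$ are distinct.

\emph{Step 3. The trajectory.} Let $w_0(1)=2^{-k}\epsilon$, $w_0(2)=\epsilon$, and give equal weights to the heavy points. Fix $T=(k+1)\Sigma$ and let $\epsilon\to0$. On $[0,T]$ each weight changes by a factor at most $e^{2T}$. At time $0$ the heavy rows cancel, so $V(w_0)\le2\epsilon$. Any point of $K'$ shows that $V(w_T)\ge-C\epsilon$. By \eqref{diss} with $f=0$,
$$
\int_0^T\Var_{w_t}(\dot z)\,dt\le C\epsilon .
$$
The heavy coordinates of $\dot z$ come in opposite pairs, with weights bounded below. So they tend to zero in $L^2[0,T]$. By Lemma \ref{est}(iv), the distance from $\dot z(t)$ to the set of maximum points of $w_t\cdot u$ on $K'$ also tends to zero in $L^2[0,T]$.

Now $\frac d{dt}\log\beta=\dot z_2-\dot z_1$, and $u_2-u_1\ge1/\Sigma$ on $K'$. Hence, for small $\epsilon$, the ratio $\beta$ travels from $2^{-k}$ to a value above $1$. Since $|\frac d{dt}\log\beta|\le2$, the time spent in each $I_j$ is bounded below independently of $\epsilon$. So there is a moment, not a switching time, at which $\beta\in I_j$ and $\dot z$ is so close to $v^j$ that $v^j\in K(z)$. At this moment $K(z)\cap K'=\{v^j\}$. These faces are different for different $j$.
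\end{proof}

Thus for $\pm1$ classifiers on $m$ points the largest possible number of switches is finite, and it grows at least exponentially with $m$. Its true order remains open. We conclude with a comparison of the two integrable cases for such classifiers.

\begin{center}
\begin{tabular}{|c|c|}
\hline
one classifier, \cite{LMV} & greedy control\\ \hline\hline
a vertex of $K$ & the face $K(z)$\\ \hline
linear potential & piecewise linear potential $V$\\ \hline
one arc & at most $N+1$ arcs\\ \hline
loss factor $W^+e^{-\Delta}+W^-e^{\Delta}$ & loss factor $Z(w,\Delta)$ on each arc\\ \hline
$w_t$ rational in $w_0,\ e^{-t}$ & $w_t$ semialgebraic in $w_0,\ e^{-t}$\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Programming 34 (1986).
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
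\bibitem{EHJT} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, \emph{Least angle regression}, Ann. Statist. 32 (2004).
\bibitem{Fi} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{FS} Y. Freund and R. Schapire, \emph{A decision-theoretic generalization of on-line learning and an application to boosting}, J. Comput. System Sci. 55 (1997).
\bibitem{HTTW} T. Hastie, J. Taylor, R. Tibshirani and G. Walther, \emph{Forward stagewise regression and the monotone lasso}, Electron. J. Stat. 1 (2007).
\bibitem{KW} J. Kivinen and M. Warmuth, \emph{Boosting as entropy projection}, Proc. COLT, 1999.
\bibitem{Lo} S. \L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem{LMV} A. Lykov, S. Muzychka and K. Vaninsky, \emph{The AdaBoost flow}, arXiv:1110.6228.
\bibitem{Mo} J. Moser, \emph{Finitely many mass points on the line under the influence of an exponential potential -- an integrable system}, Lecture Notes in Physics 38, Springer, 1975.
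\bibitem{MCM} J. M\"uller, S. \c{C}ayc{\i} and G. Mont\'ufar, \emph{Fisher--Rao gradient flows of linear programs and state-action natural policy gradients}, arXiv:2403.19448.
\bibitem{PS} J.-S. Pang and J. Shen, \emph{Strongly regular differential variational systems}, IEEE Trans. Automat. Control 52 (2007).
\bibitem{Ro} R. T. Rockafellar, \emph{The elementary vectors of a subspace of $R^N$}, in Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969.
\bibitem{RZH} S. Rosset, J. Zhu and T. Hastie, \emph{Boosting as a regularized path to a maximum margin classifier}, J. Mach. Learn. Res. 5 (2004).
\bibitem{RDS} C. Rudin, I. Daubechies and R. Schapire, \emph{The dynamics of AdaBoost: cyclic behavior and convergence of margins}, J. Mach. Learn. Res. 5 (2004).
\bibitem{St} G. W. Stewart, \emph{On scaled projections and pseudoinverses}, Linear Algebra Appl. 112 (1989).
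\bibitem{Su} H. J. Sussmann, \emph{A bang-bang theorem with bounds on the number of switchings}, SIAM J. Control Optim. 17 (1979).
\bibitem{Wa} E. Y. Wang, \emph{Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample}, arXiv:2604.07055.
\bibitem{Wi} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996).
\bibitem{Ya} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017).
\end{thebibliography}
\end{document}
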